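# A Sharp Extrapolation Horizon for Heterogeneous Treatment Effects in a Partially Linear Model with Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horii placed independent Gaussian process priors on the conditional average treatment effect (CATE) and the baseline of a partially linear model, and proved posterior consistency for the joint density. We study how well the CATE can be estimated where overlap fails. We assume that both functions lie in unit balls of Gaussian reproducing kernel Hilbert spaces, that their length scales differ by at most a power of $\log n$, and that the design is regular on the treated and control regions.

For fixed kernels and fixed bounded regions, the pointwise minimax squared error is $n^{-1}\exp\{(2V+o(1))\log n/\log\log n\}$, where $V$ is the larger of the Green functions of the two regions. For general length scales there is a horizon. With of order $N$ treated units per cube of side one length scale, no estimator asymptotically improves on the constant zero beyond $(1+\eta)\sqrt{2\log N}/\pi$ length scales from the treated region, even if that region surrounds the test point.

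Next to a thick convex treated region this constant is sharp, and we find the exact risk exponent at control points inside the horizon. This requires that the baseline be no rougher than the effect, or that the regions be nested. Under a threshold rule, a much rougher baseline gives a shorter horizon, which we also determine. The posterior with known hyperparameters attains all of our upper bounds.

## I. Introduction

Causal inference from observational data compares treated and untreated individuals with similar covariates. Often there are covariate values at which only one of the two groups is seen, because of eligibility rules, thresholds or extreme propensity scores. An estimate of the conditional average treatment effect (CATE) at such a value is an extrapolation.

Horii [1] models the outcome as $\theta(X)T+f(X)+\varepsilon$, where $\theta$ is the CATE, and gives $\theta$ and $f$ independent Gaussian process priors. The running example is the Gaussian kernel. That paper computes the posterior of $\theta$ at test points. It also proves $L_1$ consistency for the joint density of $(X,T,Y)$ when the covariates are bounded and the true functions belong to the reproducing kernel Hilbert space (RKHS). Rates and minimax bounds are left open there and in the sequel [2].

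The consistency proof uses no lower bound on the propensity score. Moreover, functions in a Gaussian RKHS are entire, so $\theta$ is identified everywhere even if treatment is a deterministic function of $X$. One may therefore hope to strengthen the theorem to a rate for the CATE that needs no overlap. This study finds the limits of such an improvement, under the conditions on design and length scales in Section IV.

- We bound the minimax risk by an extremal problem in $\mathbb C^d$. The bounds match up to logarithms if the baseline is no rougher than the effect, or if the treated region lies inside the control region.
- For fixed kernels and fixed bounded regions, we obtain the exact leading exponent of the loss caused by missing overlap.
- We show that the data are useless beyond $\sqrt{2\log N}/\pi$ length scales from the treated region, where $N$ is the local sample size. In the matching cases, and for thick convex treated regions, we find the exact risk exponent at control points inside this horizon.
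- Under a threshold rule, we determine how much a far rougher baseline shortens the horizon.

The horizon also matters for a fixed kernel and a fixed design. We give an example with normal covariates that satisfies the overlap and RKHS assumptions of [1]. For the kernel $e^{-|x-x'|^2}$, every estimator in this example has worst-case mean squared error at least $n^{-1/(2\pi^2)-o(1)}$, which is about $n^{-0.05}$.

Sections II and III describe the model and its posterior, and Section IV states the theorems. Section V reviews earlier work, Section VI gives the example, and Section VII concludes. The proofs are in the appendices.

## II. Partially Linear Model and Estimation Risk

We observe $n$ independent copies of $(X,T,Y)$, where $X\in\mathbb R^d$ has density $p$, $T\in\{0,1\}$, and

$$Y=\theta(X)T+f(X)+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,s_\varepsilon^{-1}).$$

The noise is independent of $(X,T)$, and $d$ and $s_\varepsilon$ are fixed. Under strong ignorability, the conditional means of the potential outcomes are $h_0=f$ and $h_1=f+\theta$.

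Let $\mathcal H_\lambda$ be the RKHS of the kernel $\exp(-\lambda^2|x-x'|^2/2)$, whose length scale is $1/\lambda$. It consists of the entire functions that are real on $\mathbb R^d$ and have finite norm [3]

$$\|g\|_\lambda^2=(\lambda^2/\pi)^d\int_{\mathbb C^d}|g(z)|^2e^{-2\lambda^2|\operatorname{Im}z|^2}\,dz. \tag{1}$$

The reproducing property and (1) give

$$|g(z)|\le\|g\|_\lambda e^{\lambda^2|\operatorname{Im}z|^2},\qquad \|g\|_{\lambda'}\le(\lambda'/\lambda)^d\|g\|_\lambda\quad(\lambda\le\lambda'). \tag{2}$$

The uniform version of the RKHS assumption (T) of [1] is the class

$$\mathcal F=\{(\theta,f):\|\theta\|_{\lambda_\theta}\le1,\ \|f\|_{\lambda_f}\le1\}.$$

For a given law of $(X,T)$, the minimax risk at $x\in\mathbb R^d$ is

$$R_n(x)=\inf_{\hat\theta}\sup_{\mathcal F}\mathrm E\big[(\hat\theta-\theta(x))^2\big].$$

The estimator may use the law of $(X,T)$. The constant estimator $0$ has worst-case risk $1$, so $R_n(x)\le1$.

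## III. Posterior Distribution at a Test Point

Give $\theta$ and $f$ independent centered Gaussian process priors with the kernels of $\mathcal H_{\lambda_\theta}$ and $\mathcal H_{\lambda_f}$. The posterior of $\theta(x)$ is normal [1], with a mean $\hat\theta(x)=\sum_ia_iY_i$ and a variance $v_n(x)$. Its worst-case risk is

$$Q_n(x)=\sup_{\mathcal F}\mathrm E\big[(\hat\theta(x)-\theta(x))^2+v_n(x)\big]\ \ge\ R_n(x).$$

On $\mathcal H_{\lambda_\theta}\oplus\mathcal H_{\lambda_f}$, consider the functionals $\Lambda(\theta,f)=\theta(x)$ and $\Lambda_i(\theta,f)=h_{T_i}(X_i)$. Gaussian conditioning gives $v_n(x)=\langle\Lambda,(I+s_\varepsilon\sum_i\Lambda_i\otimes\Lambda_i)^{-1}\Lambda\rangle$. Equivalently,

$$v_n(x)=\sup\Big\{\theta(x)^2:\ \|\theta\|_{\lambda_\theta}^2+\|f\|_{\lambda_f}^2+s_\varepsilon\sum_ih_{T_i}(X_i)^2\le1\Big\}\le1. \tag{3}$$

The variance is also the Bayes risk of the mean, so $v_n(x)=\|\Lambda-\sum_ia_i\Lambda_i\|^2+s_\varepsilon^{-1}\sum_ia_i^2$. Given the design, the squared bias of $\hat\theta(x)$ on $\mathcal F$ is at most twice the first term, and its variance is the second term. Hence

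$$Q_n(x)\le3\,\mathrm E[v_n(x)]. \tag{4}$$

## IV. Theoretical Analysis

Write $\ell=\log n$ and $q_t(x)=p(x)\Pr(T=t\mid X=x)$. The design is described by a control region $A_0$, a treated region $A_1$ and a local sample size $N$ with $n^{1/K}\le N\le n$. Here $K$ is a fixed constant. The regions, the design and the length scales may depend on $n$.

- **(L)** The length scales satisfy $\ell^{-K}\le\lambda_f/\lambda_\theta\le\ell^K$.
- **(A)** Each $A_t$ is closed and nonempty. Every $a\in A_t$ is a vertex of a parallelepiped $B_a=a+\lambda_\theta^{-1}G[0,1]^d\subset A_t$ with $\|G\|,\|G^{-1}\|\le K$.
- **(D−)** For $t=0,1$, we have $nq_t\ge N\lambda_\theta^d/K$ on $A_t$.
- **(D+)** For $t=0,1$, we have $nq_t\le KN\lambda_\theta^d$ on $A_t$, and $n\Pr(T=t,X\notin A_t)\to0$.

Conditions (L) and (A) are assumed throughout. Upper bounds use (D−), and lower bounds use (D+). Constants $c,C>0$ do not depend on $n$ or $x$, and inequalities are asserted for large $n$.

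We call the design *standard* if each $A_t$ is a fixed finite union of convex bodies, and $q_t$ is bounded above and away from zero on $A_t$ and vanishes elsewhere. A standard design satisfies (A), (D−) and (D+) with $N=n/\lambda_\theta^d$ whenever $1\le\lambda_\theta^d\le n^{1-c}$. For any fixed $\lambda_\theta$, one may take $N=n$.

### A. The risk as an extremal problem

Put $L=\frac12\log N$. We call a plurisubharmonic (psh) function $u$ on $\mathbb C^d$ *admissible for* $(A,\lambda)$ if

$$u(z)\le\lambda^2|\operatorname{Im}z|^2\ \text{ on }\mathbb C^d,\qquad u\le-L\ \text{ on }A.$$

Let $E_{A,\lambda}(x)$ be the supremum of $e^{2u(x)}$ over admissible $u$. For real $x$ it lies in $[1/N,1]$. Let $\lambda_-$ and $\lambda_+$ be the smaller and the larger of $\lambda_\theta$ and $\lambda_f$.

**Theorem 1.** *For all $x\in\mathbb R^d$,*

$$R_n(x)\ge\ell^{-C}\max\{E_{A_1,\lambda_\theta}(x),E_{A_0,\lambda_-}(x)\}\quad\text{under (D+)},$$

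$$Q_n(x)\le\ell^{C}\max\{E_{A_1,\lambda_+}(x),E_{A_0,\lambda_f}(x)\}\quad\text{under (D−)}.$$

*If (D−) holds and $A_1\subset A_0$, then also $Q_n(x)\le\ell^CE_{A_1,\lambda_\theta}(x)$.*

*Proof.* See Appendix B. ∎

Thus, under both design conditions, the posterior is minimax up to a power of $\log n$ if $\lambda_f\le\lambda_\theta$ or $A_1\subset A_0$.

### B. Fixed kernels and bounded covariates

The Green function $V_A$ of a compact set $A$ is the supremum of the psh functions $v$ such that $v\le0$ on $A$ and $v(z)\le\log(1+|z|)+O(1)$ [4].

**Theorem 2.** *Fix a standard design and any $\lambda_\theta,\lambda_f>0$. Put $V=\max\{V_{A_0},V_{A_1}\}$. Uniformly for $x$ in a bounded set, both $R_n(x)$ and $Q_n(x)$ equal*

$$\frac1n\exp\Big\{(2V(x)+o(1))\frac{\log n}{\log\log n}\Big\}.$$

*Proof.* See Appendix C. ∎

For example, let $X$ be uniform on $[-1,1]^d$, and treat the units whose first coordinate $x_1$ is negative. Then $V(x)=\operatorname{arccosh}(1+2|x_1|)$ on the cube. Away from the cutoff, the missing overlap costs more than any power of $\log n$ and less than any power of $n$.

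### C. The horizon

Define

$$H_n=\frac{\sqrt{2\log N}}{\pi\lambda_\theta}.$$

Define a function $\rho$ on $(0,1]$ parametrically by

$$s=1-\tau\cot\tau,\qquad\rho(s)=1-\frac2\pi(\tau+s\cot\tau),\qquad0<\tau\le\frac\pi2. \tag{5}$$

Differentiation gives $\rho'(s)=-\frac4\pi\cot\tau$. So $\rho$ decreases strictly from $\rho(0+)=1$ to $\rho(1)=0$.

**Theorem 3.** *Let $s=\operatorname{dist}(x,A_1)/H_n$.*

*(a) Assume (D+) and fix $\eta>0$. Then $R_n(x)\to1$ uniformly over the points with $s\ge1+\eta$.*

*(b) Assume (D+). If $A_1$ is convex and $0<s<1$, then $R_n(x)\ge\ell^{-C}N^{-\rho(s)}$.*

*(c) Assume (D−) and $0<s<1$. Suppose either that $A_1\subset A_0$, or that $\lambda_f\le\lambda_\theta$ and $x\in A_0$. Suppose also that the ray from $x$ through a nearest point of $A_1$ stays in $A_1$ for a length $MH_n$ after that point. Then*

$$Q_n(x)\le\ell^CN^{-\rho(s)+e^{-M}}.$$

*Proof.* See Appendix D. ∎

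We call the treated region *thick* when $M\to\infty$. If it is also convex, (b) and (c) give the exact rate $N^{-\rho(s)+o(1)}$. The exponent falls quickly: at $s=1-\pi/4\approx0.21$ it is already $1-2/\pi\approx0.36$.

Part (a) allows $A_1$ to surround $x$. So interpolation into a hole reaches no farther than extrapolation from one side, in every dimension.

For bounded covariates, the horizon becomes relevant once $\lambda_\theta$ is at least of order $\sqrt{\log n}$. This includes the polynomially growing values used for functions of finite smoothness [5].

### D. A rough baseline

The model allows $f$ to be rougher than $\theta$. By Theorem 3, this does not move the horizon when $A_1\subset A_0$. It does move the horizon when the two regions only touch.

**Theorem 4.** *Suppose that $A_1\subset\{x_1\le0\}$, $A_0\subset\{x_1\ge0\}$ and $r=\lambda_f/\lambda_\theta\to\infty$. Fix $\eta\in(0,1)$, write $x=(x_1,x')$, and put*

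$$H_n'=\frac1{\lambda_\theta}\sqrt{\frac{\log N}{2\log r}}.$$

*(a) Under (D+), if $x_1\ge(1+\eta)H_n'$, then $R_n(x)\to1$.*

*(b) Under (D−), suppose that $A_0$ and $A_1$ contain the segments from $(0,x')$ to $(\sqrt L/\lambda_f,x')$ and to $(-\sqrt L/\lambda_f,x')$, respectively. If $0\le x_1\le(1-\eta)H_n'$, then $Q_n(x)\to0$.*

*Proof.* See Appendix E. ∎

## V. Related Works

Under overlap, minimax rates for the CATE were obtained by Kennedy et al. [6] for Hölder classes and by Kim [7] for kernel classes. Zhu, Mitra and Roy [8] proposed Gaussian process priors for data with poor overlap. A recent preprint [9] studies the minimax risk of extrapolation beyond overlap, with known and with unknown propensity score. Karvonen and Oates [10] discuss drawbacks of the Gaussian kernel.

The closest statistical work is that of Mou et al. [11]. They characterize the risk for linear functionals over an RKHS, without overlap, by a variational problem in that RKHS. This reduction goes back to Donoho [12], and (3) is a form of it. Our contribution is to evaluate the variational problem for Gaussian kernels. To our knowledge, the exponent in Theorem 2, the horizon and profile in Theorem 3, and the effect of the baseline in Theorem 4 are new.

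In one variable, Ibragimov [13] studied the extrapolation of entire functions observed in white noise. Demanet and Townsend [14] and Batenkov, Demanet and Mhaskar [15] studied analytic extrapolation from perturbed data. As in Theorem 2, the error there is governed by the growth of polynomials whose degree is set by the noise level. Theorem 3 leads instead to a free boundary problem.

Several tools are borrowed. Passing from a psh function to a holomorphic one by the Ohsawa–Takegoshi theorem is Demailly's idea [16]. Berman [17] describes Bergman kernels by psh envelopes. Correcting a cut-off kernel with Hörmander's estimate [18] is the usual construction of peak functions. Our free boundary is found by the classical hodograph method. The function $\Psi$ in Appendix D is a rescaled limit of the logarithm of Wiener's spectral factor for prediction from a half-line [19].

## VI. An Example

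The experiments in [1] measure the squared error of the CATE averaged over test points. For a standard design and fixed kernels, Theorem 2 bounds this error by $n^{-1+o(1)}$. The next example shows that boundedness of the covariates is essential, even when the propensity score is smooth and lies strictly between $0$ and $1$.

**Corollary 5.** *Let $X\sim\mathcal N(0,I_d)$ and $\Pr(T=1\mid X=x)=\exp(-e^{x_1})$. Fix $\lambda_\theta=\lambda_f=\lambda$. Then*

$$\inf_{\hat\theta}\sup_{\mathcal F}\mathrm E\int(\hat\theta-\theta)^2p\ \ge\ n^{-1/(\pi\lambda)^2-o(1)}.$$

*Conversely, for every $\eta\in(0,1)$ and every sufficiently large fixed $\lambda$,*

$$\int Q_n\,p=O\big(n^{-(1-\eta)/(\pi\lambda)^2}\big).$$

*Proof.* See Appendix F. ∎

## VII. Conclusion

A Gaussian kernel identifies the CATE everywhere, but noisy data carry information about it for at most $\sqrt{2\log N}/\pi$ length scales past the treated region. Our lower bounds apply to all estimators, so neither hyperpriors nor marginal likelihood tuning can improve on them.

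Two questions remain open. Our upper bounds assume known hyperparameters, and we have not shown that the hierarchical posterior of [1] attains them. We have also not found the horizon under a threshold rule when $\lambda_f/\lambda_\theta$ is a constant greater than one.

## References

[1] S. Horii, "Heterogeneous treatment effect estimation based on a partially linear nonparametric Bayes model," arXiv:2201.12016, 2022.

[2] S. Horii and Y. Chikahara, "Uncertainty quantification in heterogeneous treatment effect estimation with Gaussian-process-based partially linear model," *Proc. AAAI*, 2024.

[3] I. Steinwart, D. Hush and C. Scovel, "An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[4] M. Klimek, *Pluripotential Theory*. Oxford University Press, 1991.

[5] A. W. van der Vaart and J. H. van Zanten, "Bayesian inference with rescaled Gaussian process priors," *Electron. J. Stat.*, vol. 1, 2007.

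[6] E. H. Kennedy, S. Balakrishnan, J. M. Robins and L. Wasserman, "Minimax rates for heterogeneous causal effect estimation," *Ann. Statist.*, vol. 52, 2024.

[7] S.-J. Kim, "Structure-adaptive estimation of heterogeneous treatment effects with kernel methods," arXiv:2602.18958, 2026.

[8] A. Y. Zhu, N. Mitra and J. Roy, "Addressing positivity violations in causal effect estimation using Gaussian process priors," *Stat. Med.*, vol. 42, 2023.

[9] "Extrapolation beyond overlap: Minimax risk and model sensitivity," arXiv:2612.45279.

[10] T. Karvonen and C. J. Oates, "Why not to use the Gaussian kernel," arXiv:2608.26974, 2026.

[11] W. Mou, P. Ding, M. J. Wainwright and P. L. Bartlett, "Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency," arXiv:2301.06240, 2023.

[12] D. L. Donoho, "Statistical estimation and optimal recovery," *Ann. Statist.*, vol. 22, 1994.

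[13] I. A. Ibragimov, "On the extrapolation of entire functions observed in a Gaussian white noise," *Ukrainian Math. J.*, vol. 52, 2000.

[14] L. Demanet and A. Townsend, "Stable extrapolation of analytic functions," *Found. Comput. Math.*, vol. 19, 2019.

[15] D. Batenkov, L. Demanet and H. N. Mhaskar, "Stable soft extrapolation of entire functions," *Inverse Problems*, vol. 35, 2019.

[16] J.-P. Demailly, "Regularization of closed positive currents and intersection theory," *J. Algebraic Geom.*, vol. 1, 1992.

[17] R. J. Berman, "Bergman kernels for weighted polynomials and weighted equilibrium measures of $\mathbb C^n$," *Indiana Univ. Math. J.*, vol. 58, 2009.

[18] L. Hörmander, "$L^2$ estimates and existence theorems for the $\bar\partial$ operator," *Acta Math.*, vol. 113, 1965.

[19] N. Wiener, *Extrapolation, Interpolation, and Smoothing of Stationary Time Series*. MIT Press, 1949.

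[20] T. Ohsawa, "On the extension of $L^2$ holomorphic functions II," *Publ. RIMS*, vol. 24, 1988.

## Appendix A. Preliminaries

In Appendices A–E we rescale the covariates so that $\lambda_\theta=1$. This leaves $N$, the risks and the extremal problems unchanged. The letter $\lambda$ denotes a number in $[\ell^{-K},\ell^K]$. We write $z\cdot z=\sum_jz_j^2$, and we often use

$$2|\operatorname{Im}z|^2=|z|^2-\operatorname{Re}(z\cdot z). \tag{6}$$

We need three published results.

**(F1)** Green functions are invariant under affine changes of variable, and $V_{[0,1]^d}(z)=\max_jV_{[0,1]}(z_j)$ [4]. In one variable,

$$V_{[0,1]}(\zeta)\le V_{[0,1]}(-|\zeta|)=\operatorname{arccosh}(1+2|\zeta|)\le2|\zeta|^{1/2}.$$

**(F2)** Let $\psi$ be psh on $\mathbb C^d$ with $\psi(0)>-\infty$. The Ohsawa–Takegoshi theorem, in the form of [20], gives an entire $F$ with $F(0)=1$ and $\int|F|^2e^{-\psi}(1+|z|^2)^{-d-1}\le C_de^{-\psi(0)}$. We use a consequence obtained by translation and scaling. If $\psi-\beta|z|^2$ is psh with $\beta>0$ and $\psi(x)>-\infty$, there is an entire $g$ with

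$$g(x)=e^{\psi(x)/2},\qquad\int|g|^2e^{-\psi}\le C_d\beta^{-d}.$$

**(F3)** If $\psi-\beta|z|^2$ is psh and $\omega$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\omega|^2e^{-\psi}<\infty$, then $\bar\partial w=\omega$ has a solution with $\int|w|^2e^{-\psi}\le2\beta^{-1}\int|\omega|^2e^{-\psi}$ [18].

The entire functions obtained from (F2) and (F3) need not be real on $\mathbb R^d$. At the end of each construction we replace $g(z)$ by $(g(z)+\overline{g(\bar z)})/2$. On $\mathbb R^d$ this takes the real part, and it does not increase the norm (1).

**Lemma 1.** *Assume (D+). Let $(\theta,f)\in\mathcal F$ and $\Delta=N\sum_t\int_{A_t}h_t^2$. Then*

$$R_n(x)\ge\theta(x)^2\big(1-C\sqrt\Delta-o(1)\big).$$

*The same bound holds for the integrated risk, with $\int\theta^2p$ in place of $\theta(x)^2$.*

*Proof.* Let $P_\pm$ be the laws of the sample under $\pm(\theta,f)$. Since $|h_t|\le2$ on $\mathbb R^d$,

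$$\mathrm{KL}(P_+\|P_-)=2s_\varepsilon n\sum_t\int h_t^2q_t\le C\Delta+o(1).$$

For any estimate, the average of its two squared errors is at least $\theta(x)^2$. So the average risk is at least $\theta(x)^2(1-\mathrm{TV}(P_+,P_-))$. Pinsker's inequality gives the claim. The integrated case is identical. ∎

**Lemma 2.** *Let $a\in\mathbb R^d$, and let $B$ be a compact subset of $\{|z-a|\le b_0\}$. Let $u$ be psh with $u\le\lambda^2|\operatorname{Im}z|^2$ everywhere and $u\le-L'<0$ on $B$. Then, for $b>b_0$,*

$$u(z)\le-L'+\frac{L'+\lambda^2b^2}{\log(b/b_0)}\,V_B(z)\qquad(|z-a|<b).$$

*Proof.* Denote the fraction by $m$. On the closed ball of radius $b$ about $a$, we have $(u+L')/m\le\log(b/b_0)$. Define $v=\max\{(u+L')/m,\log(|z-a|/b_0)\}$ inside this ball and $v=\log(|z-a|/b_0)$ outside it. By the gluing lemma, $v$ is psh. It has logarithmic growth and is nonpositive on $B$, so $v\le V_B$. ∎

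**Lemma 3.** *Let $L\le L'\le2L$ and $0<\alpha<1$. Let $u$ be psh with $u\le\lambda^2|\operatorname{Im}z|^2$ everywhere and $u\le-L'$ on $A_t$. Put*

$$\varphi=(1-\alpha)u+\alpha\lambda^2|\operatorname{Im}z|^2.$$

*Then $2\varphi-\alpha\lambda^2|z|^2$ is psh, $\varphi\le\lambda^2|\operatorname{Im}z|^2$, and every entire $g$ satisfies*

$$\int_{A_t}|g|^2\le\ell^Ce^{-2(1-\alpha)L'}\int_{\mathbb C^d}|g|^2e^{-2\varphi}.$$

*Proof.* The first claim follows from (6), and the second is immediate.

For $a\in A_t$, apply Lemma 2 to $B_a$ with $b_0=K\sqrt d$ and $b=eb_0$. By (F1), $u(z)\le-L'+\ell^C|z-a|^{1/2}$ for $|z-a|<b$. Hence $\varphi\le-(1-\alpha)L'+1$ within a distance $\delta=\ell^{-C'}$ of $A_t$, for a suitable $C'$. The submean inequality now gives

$$|g(a)|^2\le C\delta^{-2d}e^{-2(1-\alpha)L'}\int_{|z-a|<\delta}|g|^2e^{-2\varphi}.$$

Integrate over $a\in A_t$ and use Fubini's theorem. ∎

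**Lemma 4.** *Assume (D−). With probability at least $1-1/n$, every pair $(\theta,f)$ that is feasible in (3) satisfies $|h_t|\le\ell^Ce^{-L}$ on $A_t$ for $t=0,1$.*

*Proof.* Put $\lambda=\lambda_+$. By (2), after dividing $h_t$ by a power of $\ell$, it suffices to treat functions $g$ with $\|g\|_\lambda\le1$ and $\sum_{i:T_i=t}g(X_i)^2\le1$. Set

$$b_0=K\sqrt d,\qquad m=\lceil e^2\lambda^2b_0^2+L\rceil,\qquad\delta=\frac1{4dm^2}.$$

Consider a cubic grid of mesh $\delta/(2b_0)$. Each grid cube contained in $A_t$ receives in expectation at least $N\ell^{-C}$ units with $T_i=t$. In particular, there are at most $n\ell^C$ such cubes. Since $N\ge n^{1/K}$, Chernoff's bound shows that, with probability at least $1-1/n$, all such cubes in both regions receive at least half of their expected number. On this event, each of them contains a point where $|g|\le\ell^Ce^{-L}$.

Fix $a\in A_t$, and let $P$ be the Taylor polynomial of $g$ at $a$ of degree $m$. By (2) and Cauchy's estimate on complex lines, the homogeneous term of degree $j$ is at most $\exp(e^2\lambda^2b_0^2-j)$ on $B_a$. Hence $|g-P|\le e^{-L}$ on $B_a$.

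Let $S=\max_{B_a}|P|$. By Markov's inequality, each partial derivative of $y\mapsto P(a+Gy)$ is bounded by $2m^2S$ on $[0,1]^d$. So $|P|\ge S/2$ on the image of a subcube of side $\delta$ that contains a maximizer. This image contains a ball of radius $\delta/(2K)$, and therefore a grid cube. It follows that $S/2\le(\ell^C+1)e^{-L}$, which bounds $|g(a)|$. ∎

## Appendix B. Proof of Theorem 1

*Upper bounds.* Work on the event of Lemma 4, and let $(\theta,f)$ be feasible in (3). By (2), the function $\log|h_1|-C\log\ell$ is admissible for $(A_1,\lambda_+)$. Likewise, $\log|h_0|-C\log\ell$ is admissible for $(A_0,\lambda_f)$. Hence

$$\theta(x)^2\le2h_1(x)^2+2h_0(x)^2\le\ell^C\max\{E_{A_1,\lambda_+}(x),E_{A_0,\lambda_f}(x)\}.$$

If $A_1\subset A_0$, then $|\theta|\le2\ell^Ce^{-L}$ on $A_1$. In that case $\log|\theta|-C\log\ell$ is admissible for $(A_1,\lambda_\theta)$.

The complementary event contributes at most $1/n\le1/N$ to $\mathrm E[v_n(x)]$. Both upper bounds now follow from (4).

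*Lower bound.* Let $(A,\lambda)$ be either $(A_1,\lambda_\theta)$ or $(A_0,\lambda_-)$. Let $u$ be admissible with $u(x)>-\infty$. Define $\varphi$ as in Lemma 3 with $L'=L$ and $\alpha=1/L$. Since $u(x)\le0$, we have $\varphi(x)\ge u(x)$.

By (F2), there is an entire $g$ with $g(x)\ge e^{u(x)}$ and $\int|g|^2e^{-2\varphi}\le\ell^C$. By (1), (2) and Lemma 3,

$$\|g\|_\lambda+\|g\|_{\lambda_+}\le\ell^C,\qquad N\int_A|g|^2\le\ell^C.$$

Take $(\theta,f)=\ell^{-C'}(g,0)$ in the first case and $(\theta,f)=\ell^{-C'}(g,-g)$ in the second. In each case the mean outcome of the other group is identically zero. For large $C'$, the pair belongs to $\mathcal F$ and $\Delta\to0$. Lemma 1 gives $R_n(x)\ge\frac12\ell^{-2C'}e^{2u(x)}$. Take the supremum over $u$. ∎

## Appendix C. Proof of Theorem 2

Take $N=n$, and let $A$ be either region. We have $\log\ell=o(L/\log L)$ and $2L/\log L\sim\log n/\log\log n$. By Theorem 1, it therefore suffices to show, for each fixed $\lambda$, that

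$$\tfrac12\log E_{A,\lambda}(x)=-L+(V_A(x)+o(1))\frac{2L}{\log L}.$$

For the upper bound, apply Lemma 2 with $B=A$, a fixed $b_0$, and $b^2=L/\log L$.

For the lower bound, note that $A$ contains a parallelepiped. By (F1), $V_A(z)\le\log(C_0(1+|z|))$ for some $C_0\ge e$. Put

$$b=\frac{\sqrt{2L}}\lambda,\qquad m=\frac L{\log(C_0(1+b))}\sim\frac{2L}{\log L}.$$

Then $mV_A(z)\le L$ for $|z|\le b$. The function $y\mapsto y^{-2}\log(C_0(1+y))$ is decreasing, so $mV_A(z)\le\lambda^2|z|^2/2$ for $|z|\ge b$.

Let $v$ be any competitor in the definition of $V_A$. By these two bounds and (6), the function

$$u(z)=-L+mv(z)-\tfrac12\lambda^2\operatorname{Re}(z\cdot z)$$

is admissible. Its value at $x$ is $-L+mv(x)-O(1)$. Take the supremum over $v$. ∎

## Appendix D. Proof of Theorem 3

We first solve the extremal problem for a half-line. Write $\zeta=\xi+iy$, and set

$$\Omega=\Big\{|y|<1,\ \xi<\tfrac2\pi(1-y\operatorname{artanh}y)\Big\}.$$

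**Lemma 5.** *There is a continuous subharmonic function $u_*$ on $\mathbb C$, even in $y$, with the following properties.*

1. *It satisfies $-1\le u_*\le y^2$. Outside $\Omega$, and in particular for $\xi\ge2/\pi$, it equals $y^2$.*
2. *It equals $-1$ on $(-\infty,0]$ and is harmonic in $\Omega\setminus(-\infty,0]$.*
3. *It satisfies $u_*(2s/\pi)=-\rho(s)$ for $0<s\le1$.*

*Proof.* For $\sigma$ in the open first quadrant, define

$$Z(\sigma)=\frac1\pi\int_{-1}^1\frac{t\,dt}{t-\sigma}.$$

Its imaginary part is the Poisson integral of $t\mathbf 1_{|t|<1}$, so $|\operatorname{Im}Z|\le1$. Its boundary values are as follows.

- For $0\le\sigma<1$, we have $Z=\frac2\pi(1-\sigma\operatorname{artanh}\sigma)+i\sigma$. This traces the upper half of $\partial\Omega$, and $Z\to\infty$ as $\sigma\to1$.
- For $\sigma>1$, we have $Z=\frac2\pi(1-\sigma\operatorname{artanh}(1/\sigma))$. This increases from $-\infty$ to $0$. At infinity, $Z=O(\sigma^{-2})$.
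- For $\sigma=i\cot\tau$, we have $Z=\frac2\pi(1-\tau\cot\tau)$. This increases from $0$ to $2/\pi$ as $\tau$ goes from $0$ to $\pi/2$.

So $Z$ maps the boundary of the quadrant bijectively onto the boundary of $\Omega^+=\Omega\cap\{y>0\}$ in the Riemann sphere. The argument principle, applied to the bounded function $1/(Z-2i)$, shows that $Z$ maps the quadrant conformally onto $\Omega^+$. Let $\sigma(\zeta)$ be its inverse.

Put $\Psi(\sigma)=2i\int_0^\sigma Z$. For real $\sigma\ge0$, we have $\operatorname{Re}\Psi=-\min\{\sigma^2,1\}$. On $\Omega^+$, define

$$u_*(\zeta)=\operatorname{Re}\big[\Psi(\sigma(\zeta))-2i\zeta\sigma(\zeta)\big].$$

The bracket is holomorphic with derivative $-2i\sigma(\zeta)$. Hence

$$\partial_\xi u_*=2\operatorname{Im}\sigma\ge0,\qquad\partial_yu_*=2\operatorname{Re}\sigma\ge0. \tag{7}$$

On the curved boundary we have $\sigma=y$, so $u_*=y^2$ and $\nabla u_*=(0,2y)$. On $(-\infty,0]$ we have $u_*=-1$. On $(0,2/\pi)$, (7) gives $\partial_yu_*=0$ and

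$$\frac d{ds}u_*(2s/\pi)=\frac4\pi\cot\tau=-\rho'(s).$$

Together with $u_*(2/\pi)=0$, this proves property 3.

Extend $u_*$ evenly in $y$, and set it equal to $y^2$ outside $\Omega$. The extension is harmonic across $(0,2/\pi)$ by reflection, and it is $C^1$ across $\partial\Omega\setminus\{2/\pi\}$. Across the negative axis, $\partial_yu_*$ jumps upward. So the distributional Laplacian is nonnegative away from the points $0$ and $2/\pi$, which are removable by continuity.

Finally, monotonicity in $\xi$ gives $u_*\le y^2$, and monotonicity in $|y|$ gives $u_*\ge-1$. ∎

After rescaling, $H_n=\frac2\pi\sqrt L$. In parts (b) and (c), let $a$ be the nearest point of $A_1$ in question, and put $\nu=(x-a)/|x-a|$.

*Part (b).* By convexity, $\nu\cdot(z-a)\le0$ on $A_1$. So $u(z)=Lu_*(\nu\cdot(z-a)/\sqrt L)$ is admissible for $(A_1,1)$, and $u(x)=-L\rho(s)$. Apply Theorem 1.

*Part (c).* If $x\in A_0$, then $E_{A_0,\lambda_f}(x)=1/N$. So in both cases Theorem 1 gives $Q_n(x)\le\ell^CE_{A_1,1}(x)$.

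Let $u$ be admissible, and put $v(\zeta)=u(a+\sqrt L\,\zeta\nu)/L$. Then $v\le y^2$ on $\mathbb C$ and $v\le-1$ on $[-2M/\pi,0]$. On $\Omega\setminus(-\infty,0]$, consider

$$v-u_*-e^{-M-\pi\xi/2}\cos(\pi y/2).$$

This function is subharmonic and bounded above. On $\partial\Omega$ and on $[-2M/\pi,0]$ we have $v\le u_*$. On $(-\infty,-2M/\pi)$ we have $v-u_*\le1\le e^{-M-\pi\xi/2}$. So the function has nonpositive upper limit at every finite boundary point.

By the extended maximum principle, it is nonpositive throughout. Evaluating at $\zeta=2s/\pi$ gives $u(x)\le L(-\rho(s)+e^{-M})$, as required.

*Part (a).* We may assume that $\eta\le1$ and $x=0$. Put

$$D=(1+\eta)H_n,\qquad L'=(1+\eta)L,\qquad b=D-\tfrac2\pi\sqrt{L'}.$$

Then $b\to\infty$. Define

$$\tilde u(\xi+iy)=L'u_*\Big(\frac{D-|\xi|+iy}{\sqrt{L'}}\Big).$$

This function is subharmonic in each of the half-planes $\xi>0$ and $\xi<0$. It equals $y^2$ for $|\xi|\le b$, so it is subharmonic on $\mathbb C$. It is also even in $\zeta$. Hence $\tilde u(\sqrt\zeta)$ is well defined and subharmonic, and

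$$u(z)=\tilde u\big(\sqrt{z\cdot z}\big)$$

is psh on $\mathbb C^d$. It equals $-L'$ at real points with $|z|\ge D$, and in particular on $A_1$.

Let $k(z)=e^{-z\cdot z/2}$ be the kernel section at $0$. The identity $2(\operatorname{Im}\sqrt\zeta)^2=|\zeta|-\operatorname{Re}\zeta$ and (6) give

$$\log|k(z)|\le\big(\operatorname{Im}\sqrt{z\cdot z}\big)^2\le|\operatorname{Im}z|^2.$$

Therefore $u\le|\operatorname{Im}z|^2$ everywhere, and $u\ge\log|k|$ for $|z|\le b$.

Fix $\alpha>0$ with $(1-\alpha)(1+\eta)>1$, and define $\varphi$ as in Lemma 3 with $\lambda=1$. Then

$$|k|^2e^{-2\varphi}\le e^{-\alpha|z|^2}\qquad(|z|\le b). \tag{8}$$

Let $\chi$ be a smooth cutoff with values in $[0,1]$ that equals $1$ for $|z|\le b/2$, vanishes for $|z|\ge b$, and satisfies $|\bar\partial\chi|\le C/b$. By (F3) and (8), the equation $\bar\partial w=k\bar\partial\chi$ has a solution with $\int|w|^2e^{-2\varphi}\le C/b^2$.

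The function $g=\chi k-w$ is entire, and $\int|g|^2e^{-2\varphi}\le C$. We have $g-k=(\chi-1)k-w$ and $\varphi\le|\operatorname{Im}z|^2$. So (1) and Lemma 3 give

$$\|g-k\|_1\to0,\qquad N\int_{A_1}|g|^2\le\ell^Ce^{2L-2(1-\alpha)L'}\to0, \tag{9}$$

where $\|\cdot\|_1$ is the norm of $\mathcal H_1$. In particular, $\|g\|_1\to1$ and $g(0)\to1$. Lemma 1, applied to $(g/\|g\|_1,0)$, gives $R_n(x)\to1$. All estimates are uniform in $x$. ∎

## Appendix E. Proof of Theorem 4

After rescaling, $\lambda_f=r$ and $H_n'=\sqrt{L/\log r}$. By (L), $\log r=O(\log\ell)$, so $L/\log r$ grows faster than $\log\ell$.

In one variable, the functions $e_j(\zeta)=e^{-\zeta^2/2}\zeta^j/\sqrt{j!}$ form an orthonormal basis of $\mathcal H_1$ [3]. For real $\zeta$, the numbers $e_j(\zeta)^2$ are the Poisson probabilities with mean $\zeta^2$.

*Part (a).* Put $m=\lceil(1+\eta)L/\log r\rceil$, so that $x_1^2\ge(1+\eta/2)m$. Let $\Phi$ be the standard normal distribution function, extended to an entire function. Define

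$$\theta(z)=e^{-(z'-x')\cdot(z'-x')/2}\sum_{j\ge m}e_j(x_1)e_j(z_1),\qquad f(z)=-\theta(z)\Phi(-rz_1).$$

Let $k_x$ be the kernel section at $x$. Then $\|\theta\|_1\le1$, and the Poisson tail bound gives

$$\|\theta-k_x\|_1^2=\sum_{j<m}e_j(x_1)^2\le e^{-cm}.$$

In particular, $\theta(x)\to1$.

Integration along a horizontal line shows that $|\Phi(\xi+iy)|\le\Phi(\xi)e^{y^2/2}$. Hence, for $r^2\ge2$,

$$\|f\|_r^2\le Cr^{2d}\Big(\|\theta-k_x\|_1^2+\int_{\mathbb C^d}e^{-|z-x|^2}\Phi(-r\operatorname{Re}z_1)^2\,dz\Big)\le Cr^{2d}e^{-cm}\to0.$$

To bound the integral, we split it at $\operatorname{Re}z_1=x_1/2$. Thus $(\theta,f)\in\mathcal F$.

On $A_t$ we have $|h_t(z)|=|\theta(z)|\Phi(-r|z_1|)$ for both values of $t$. Put $w=2\sqrt L/r$. For real $|z_1|\le w$, the Cauchy–Schwarz inequality bounds the square of the sum in the definition of $\theta$ by

$$\sum_{j\ge m}e_j(z_1)^2\le\frac{w^{2m}}{m!}\le\Big(\frac{4e\log r}{r^2}\Big)^m\le e^{-(2+\eta)L}.$$

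For other real $z_1$, that square is at most $1$, and $\int_{|z_1|>w}\Phi(-r|z_1|)^2dz_1\le Ce^{-4L}$. Therefore

$$\Delta\le Ce^{2L}\big(we^{-(2+\eta)L}+e^{-4L}\big)\to0.$$

Lemma 1 gives $R_n(x)\to1$.

*Part (b).* Work on the event of Lemma 4, and let $(\theta,f)$ be feasible in (3). Restrict all functions to the complex line $\zeta\mapsto(\zeta,x')$. Restriction does not increase RKHS norms, so $\theta=\sum_jc_je_j$ with $\sum_jc_j^2\le1$.

Put $w=\sqrt L/r$. Apply Lemma 2 in one variable to $\log|h_t|-C\log\ell$, with $\lambda=r$, $a=0$, $b_0=w$, $b=ew$, and with $B$ the given segment in $A_t$. By (F1),

$$\log|h_t(\zeta)|\le-L+CL(|\zeta|/w)^{1/2}+C\log\ell\qquad(|\zeta|<ew).$$

Hence $\theta=h_1-h_0$ satisfies $|e^{\zeta^2/2}\theta(\zeta)|\le e^{-(1-o(1))L}$ on the circle of radius $\delta=w/\log r$.

Put $m=\lfloor(1-\eta)L/\log r\rfloor$, and note that $\sqrt m/\delta\le r\sqrt{\log r}$. For $j<m$, Cauchy's estimate gives

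$$|c_j|\le\sqrt{j!}\,\delta^{-j}e^{-(1-o(1))L}\le\big(r\sqrt{\log r}\big)^me^{-(1-o(1))L}\le e^{-\eta L/2}.$$

Since $x_1^2\le(1-\eta/2)m$, the Poisson tail bound gives

$$\theta(x)^2\le2me^{-\eta L}+2\sum_{j\ge m}e_j(x_1)^2\to0.$$

This is uniform over feasible pairs, so $Q_n(x)\to0$ by (3) and (4). ∎

## Appendix F. Proof of Corollary 5

We use the original coordinates. Put $H=\sqrt{2\log n}/(\pi\lambda)$, so that $e^{-H^2/2}=n^{-1/(\pi\lambda)^2}$.

*Lower bound.* Take $N=n$, $A_0=\mathbb R^d$ and $A_1=\{x_1\le\log(2\ell)\}$. Outside $A_1$ the propensity score is at most $n^{-2}$. Hence (A) and (D+) hold.

Fix $\eta>0$, and let $x$ be the point on the first axis with $x_1=\log(2\ell)+(1+\eta)H$. By (9), there is a pair $(\theta,0)\in\mathcal F$ with $\Delta\to0$ such that $\theta$ differs from the kernel section at $x$ by $o(1)$ in norm. By (2), $\theta\ge1/2$ on the real ball of radius $1/\lambda$ about $x$. Therefore

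$$\int\theta^2p\ge n^{-(1+\eta)^2/(\pi\lambda)^2-o(1)}.$$

Apply Lemma 1 and let $\eta\to0$.

*Upper bound.* Put $s_1=1-\eta/8$, and choose $M$ with $e^{-M}\le\rho(s_1)/2$. Take $A_0=[-(M+1)H,(M+1)H]^d$ and $A_1=A_0\cap\{x_1\le0\}$.

On $A_0$ we have $p\ge cn^{-\kappa}$, where $\kappa=d(M+1)^2/(\pi\lambda)^2$. The probability of treatment is at least $1/e$ on $A_1$, and the probability of control is at least $n^{-o(1)}$ on $A_0$. So, for large $\lambda$, conditions (A) and (D−) hold with $N=n^{1-2\kappa}$. The corresponding horizon is $H\sqrt{1-2\kappa}$.

If $\lambda$ is large enough, every $x$ with $|x|\le(1-\eta/4)H$ has $s\le s_1$. For these points, Theorem 3(c), or Theorem 1 when $x\in A_1$, gives

$$Q_n(x)\le\ell^CN^{-\rho(s_1)/2}\le n^{-1/(\pi\lambda)^2}.$$

The remaining points have probability $n^{-(1-\eta/4)^2/(\pi\lambda)^2+o(1)}$, and $Q_n\le3$ everywhere by (4). Since $(1-\eta/4)^2>1-\eta$, the claim follows. ∎
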